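# The Degree of a Nondegenerate Linear Complementarity Map Is Determined in Codimension Two

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for vectors $x$ and $y$ with

$$x-My=q, \tag{1a}$$

$$x\ge 0,\qquad y\ge 0,\qquad x_iy_i=0\quad(1\le i\le n). \tag{1b}$$

Solving (1) amounts to inverting the map $P_M(z)=z^+-Mz^-$, which is linear on each orthant. Throughout the paper $M$ is *nondegenerate*, meaning that no principal minor vanishes.

Howe [H] studied three invariants of $P_M$: its degree, its *sign pattern* (the signs of the principal minors), and its *local degrees* along the faces of the orthants. He observed that the sign pattern does not determine the degree. For instance,

$$\begin{pmatrix}1&2\\2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&-2\\-2&1\end{pmatrix} \tag{2}$$

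have the same principal minors, but their degrees are $1$ and $0$. These two maps even have the same local degree at every point other than the origin. We ask whether this happens again in higher dimensions. *Do the local degrees of $P_M$ away from the origin determine its degree?*

We show that they do for every $n\ge3$. The degree is then the integer nearest to an explicit linear combination of local degrees. It follows that the two-dimensional ambiguity seen in (2) is the only obstruction to reading the degree from the sign pattern. For every nondegenerate $M$, the degree is determined by the sign pattern together with one further sign for each two-dimensional local map that has an odd number of negative quadrants.

Earlier results that pass from signs of minors to the degree treat particular patterns. They cover $P$-matrices [S-T-W], $N$-matrices [K-S], the patterns of diagonal matrices [H], almost $N$-matrices [O-P-R], and matrices of exact order [M-P-S], [S]. Codimension two also appears in a theorem of Kuhn and Löwen [K-L]: a piecewise affine map whose pieces all have the same orientation is a homeomorphism if at most four pieces meet along each cell of codimension two. Our theorem places no condition on the orientations.

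The proof joins two known ideas from other subjects. One is an identity of Hattori and Masuda [H-M] for multi-fans, which already contains the step for odd $n$. The other is the inequality of Petrovskii and Oleinik [P-O], in the form given by Arnold [A] and Khovanskii [Kh] for polynomial vector fields. We prove the cases we need. As far as we know, the determination of the degree in even dimensions, the reduction to codimension two, and the resulting theorems on linear complementarity are new.

Section 2 describes the local degrees, and Section 3 estimates an alternating sum of them. Section 4 proves the main theorems. Section 5 gives three applications:

- A matrix with the sign pattern of a symmetric matrix has the same degree as its transpose.
- The degree factors whenever the sign pattern does.
- If the index sets of the minors of one sign differ pairwise in at least four places, a simple test decides whether (1) is solvable for all $q$.

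Section 6 shows that the estimate is sharp, and that for even $n$ no additive local formula can replace the rounding.

## 2. Local Degrees in the Linear Complementarity Problem

For $V\subseteq[n]=\{1,\dots,n\}$, let $M_V$ be the principal submatrix on $V$. Put $\sigma(V)=\operatorname{sgn}\det M_V$, with $\sigma(\emptyset)=1$. We write $\deg M$ for the degree of $P_M$, and give the empty matrix degree $1$.

For each $V$, equation (1a) has a unique solution $(x^V,y^V)$ with $x_i=0$ for $i\in V$ and $y_i=0$ for $i\notin V$. We call it a *basic solution*. Its *basic variables* are $u_i^V=x_i^V+y_i^V$. Call $q$ *generic* if none of the $u^V_i$ is zero; this excludes finitely many hyperplanes. For generic $q$ put $s_i(V)=\operatorname{sgn}u_i^V$.

We use three facts from [H, §§3–4].

**(D1)** For generic $q$, the degree is the signed number of solutions of (1):
$$\deg M=\sum_{V}\sigma(V)\prod_{i=1}^n\frac{1+s_i(V)}2 .$$

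**(D2)** If $\deg M\neq0$, then $M$ is a *$Q$-matrix*, that is, (1) is solvable for every $q$.

**(D3)** $\deg(M\oplus M')=\deg M\cdot\deg M'$.

Regard the subsets of $[n]$ as the vertices of a cube. A *face* is a pair $F=(S,J)$ of disjoint subsets. Its vertices are the sets $S\cup R$ with $R\subseteq J$, its *directions* are the elements of $J$, and its dimension is $|J|$. It is *proper* if $J\ne[n]$. The orthants belonging to the vertices of $F$ make up a semiorthant in the sense of [H]. They surround the cone

$$C_F=\{z:\ z_i<0\text{ on }S,\quad z_i=0\text{ on }J,\quad z_i>0\text{ elsewhere}\},$$

whose codimension is $\dim F$.

Define the *local matrix* and the *local degree* at $F$ by

$$M^F=M_J-M_{JS}M_S^{-1}M_{SJ},\qquad d(F)=\sigma(S)\deg M^F. \tag{3}$$

The matrix $M^F$ is nondegenerate, by Schur's formula

$$\det M_{S\cup R}=\det M_S\cdot\det (M^F)_R\qquad(R\subseteq J). \tag{4}$$

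At a vertex $V$ the local degree is $\sigma(V)$, and on the whole cube it is $\deg M$.

**Lemma 2.1.** *For generic $q$ and every face $F=(S,J)$,*

$$d(F)=\sum_{V\in F}\sigma(V)\prod_{i\in J}\frac{1+s_i(V)}2. \tag{5}$$

*Proof.* In (1a), set $x_i=0$ for $i\in S$ and $y_i=0$ for $i\notin S\cup J$. The rows outside $J$ express the remaining variables with index outside $J$ as affine functions of $y_J$. The rows in $J$ become

$$x_J-M^Fy_J=q^F,\qquad q^F=q_J-M_{JS}M_S^{-1}q_S. \tag{6}$$

The basic solution of (6) labelled $R$ is the restriction to $J$ of the basic solution of (1a) labelled $S\cup R$. In particular $q^F$ is generic. Now apply (D1) and (4). ∎

Let $z\in C_F$. For small $h$ we have $P_M(z+h)=P_M(z)+T(h)$, where $T$ is piecewise linear and breaks only on the hyperplanes $h_i=0$, $i\in J$. The right side of (5) is the signed count of $T^{-1}(q)$. So $d(F)$ is the topological index of $P_M$ at every point of $C_F$. It is Howe's local degree, with the orientation fixed.

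We also need principal pivots. Fix $V$. Solving (1a) for the variables $u$ that are basic at $V$, in terms of their complements $v$, gives a system $u-A^Vv=\bar q$ of the same form. Its basic solution labelled $R$ is the old basic solution labelled by the symmetric difference $V\triangle R$, and it has the same basic variables. Tucker's formula (see [C-P-S]) states that

$$\det (A^V)_R=\det M_{V\triangle R}/\det M_V. \tag{7}$$

## 3. The Signature

For generic $q$, define the *signature* of a face $F=(S,J)$ by

$$\tau(F)=\sum_{V\in F}\sigma(V)\prod_{i\in J}s_i(V). \tag{8}$$

We write $\tau(M)$ for the signature of the whole cube. The next lemma is essentially a special case of [H-M, Lemma 3.1 and Corollaries 3.2, 3.3].

**Lemma 3.1.** *Let $F=(S,J)$ have dimension $k$. Then, summing over the faces $G$ of $F$,*

$$\tau(F)=\sum_{G\subseteq F}(-1)^{k-\dim G}\,2^{\dim G}\,d(G), \tag{9}$$

$$2^kd(F)=\sum_{G\subseteq F}\tau(G). \tag{10}$$

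*The signature is independent of $q$ and vanishes when $k$ is odd. For every vertex $V$ of $F$,*

$$\tau(F)=\sigma(S)\,\tau(M^F)=\sigma(V)\,\tau\big((A^V)_J\big). \tag{11}$$

*Proof.* For each vertex $V$ of $F$ and each $R\subseteq J$, exactly one face of $F$ contains $V$ and has direction set $R$. Hence (9) and (10) follow from (5), (8) and the expansions

$$\prod_{i\in J}s_i=\sum_{R\subseteq J}(-1)^{k-|R|}\prod_{i\in R}(1+s_i),\qquad \prod_{i\in J}(1+s_i)=\sum_{R\subseteq J}\prod_{i\in R}s_i .$$

By (9), $\tau(F)$ does not depend on $q$. Replacing $q$ by $-q$ multiplies (8) by $(-1)^k$, so $\tau(F)=0$ for odd $k$. Finally, (11) follows from (4), (7) and the correspondences between basic solutions in Section 2. ∎

For generic $q$ put

$$w_V=\det M_V\prod_{i=1}^n u_i^V,\qquad\text{so that}\qquad \tau(M)=\sum_V\operatorname{sgn}w_V .$$

The points $y^V$ are the zeros of the quadratic vector field with components $y_i(q+My)_i$, and $w_V$ is its Jacobian determinant at $y^V$. Thus $\tau(M)$ is the total index of this field. The next two statements are the Euler–Jacobi formula and the Petrovskii–Oleinik inequality for it.

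**Lemma 3.2.** *If $g$ is a polynomial in $(x,y)$ of degree less than $n$, then*

$$\sum_V \frac{g(x^V,y^V)}{w_V}=0. \tag{12}$$

*Proof.* If $n=1$, then $g$ is constant and the two weights are $q$ and $-q$. Let $n\ge2$, and use induction.

Suppose first that $g=x_ih$ or $g=y_ih$, with $\deg h<n-1$. Only the vertices of the facet $F=(S,J)$ contribute, where $J=[n]\setminus\{i\}$ and $S=\emptyset$ or $S=\{i\}$, respectively. At these vertices the first factor of $g$ equals $u_i^V$. By (4), $w_V/u_i^V$ is $\det M_S$ times the corresponding weight of system (6). The elimination leading to (6) turns $h$ into a polynomial of degree less than $n-1$ in $(x_J,y_J)$. So (12) holds by induction.

This covers every monomial of degree $1,\dots,n-1$. It also covers the constants, because $x_1-(My)_1$ takes the value $q_1\neq0$ at every basic solution. ∎

**Proposition 3.3.** *If $F$ has even dimension $k\ge2$, then*

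$$|\tau(F)|\le\binom{k}{k/2}. \tag{13}$$

*Consequently every face of dimension $k\ge3$ satisfies*

$$|\tau(F)|\le\tfrac38\cdot2^k. \tag{14}$$

*Proof.* By (11) we may assume that $F$ is the whole cube, so $k=n$. On real functions of $V$ consider the quadratic form $\sum_V\phi(V)^2/w_V$. If it has $p$ positive and $p'$ negative coefficients, then $p+p'=2^n$ and $p-p'=\tau(M)$.

The function $\phi_R(V)=\prod_{i\in R}y_i^V$ is nonzero exactly when $R\subseteq V$. So the $\phi_R$ are linearly independent. By Lemma 3.2, the form vanishes on the span of the $\phi_R$ with $|R|<n/2$. This span has dimension $\frac12\big(2^n-\binom n{n/2}\big)$, and it meets any definite subspace only in $0$. Hence $p$ and $p'$ are both at most $\frac12\big(2^n+\binom n{n/2}\big)$, which gives (13).

For even $k$, the ratio $2^{-k}\binom k{k/2}$ decreases with $k$ and equals $3/8$ at $k=4$. For odd $k$ the signature is zero. This gives (14). ∎

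## 4. Passage from Local Degrees to the Degree

Let $e_k$ be the sum of the local degrees over all faces of dimension $k$, and put

$$\rho(M)=\frac{e_{n-1}}2-\frac{e_{n-2}}4+\frac{e_{n-3}}8-\dots+(-1)^{n-1}\frac{e_0}{2^n}.$$

Only proper faces enter this expression.

**Theorem 4.1.** *Let $M$ be nondegenerate of order $n\ge3$. Then $\deg M$ is the unique integer nearest to $\rho(M)$. For odd $n$ the two are equal, and for even $n$*

$$|\deg M-\rho(M)|\le 2^{-n}\binom n{n/2}\le\frac38 .$$

*Proof.* Formula (9) says that $\deg M-\rho(M)=2^{-n}\tau(M)$. Apply Lemma 3.1 and Proposition 3.3. ∎

At $n=2$ the bound is exactly $1/2$, and both matrices in (2) have $\rho=1/2$. So Howe's example is a tie in the rounding, in the only dimension where a tie is possible. We now identify the information that breaks the tie.

Call a face of dimension two a *square*. It is *odd* if the product of $\sigma$ over its four vertices is $-1$, and *even* otherwise. Let $F=(S,\{i,j\})$ with $i<j$, and write

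$$M^F=\begin{pmatrix}a&b\\c&a'\end{pmatrix},\qquad\Delta=aa'-bc .$$

By (4), $F$ is odd exactly when $aa'\Delta<0$, that is, when

$$aa'bc>(aa')^2. \tag{15}$$

In that case $b\ne0$, and we call $\operatorname{sgn}b$ the *type* of $F$.

**Lemma 4.2.** *An even square has $\tau(F)=0$. An odd square has*

$$\tau(F)=2\sigma(S)\operatorname{sgn}(a'b)=2\sigma(S\cup\{j\})\operatorname{sgn}b .$$

*In either case $4d(F)=\tau(F)+\sum_{V\in F}\sigma(V)$.*

*Proof.* For the matrix $M^F$ and the right-hand side $(t,1)$, the four weights are

$$t,\qquad -\frac{t(a-ct)}a,\qquad \frac{b-a't}{a'},\qquad-\frac{(b-a't)(a-ct)}{\Delta}.$$

For small $t>0$ all four are nonzero, and the first two have opposite signs. Hence

$$\tau(M^F)=\operatorname{sgn}(b-a't)\,\big(\operatorname{sgn}a'-\operatorname{sgn}(a\Delta)\big).$$

Together with (11), this gives the stated values. The last assertion is (10), since edges have signature zero. ∎

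So the local degree of an even square is fixed by the sign pattern. The local degree of an odd square is either $0$ or the majority sign of its vertices, and the type decides which.

**Theorem 4.3.** *Let $M$ and $M'$ be nondegenerate matrices of the same order. Suppose they have the same sign pattern, and every odd square has the same type for both. Then all their local degrees agree. In particular $\deg M=\deg M'$.*

*Proof.* We show by induction on $k=\dim F$ that the signatures of $F$ agree. For $k\le2$ this follows from the hypotheses and Lemmas 3.1 and 4.2. Let $k\ge3$. By (10) and the induction hypothesis, the two signatures are congruent modulo $2^k$. By (14), they differ by at most $\frac34\cdot 2^k$. So they are equal. The local degrees then agree by (10). ∎

*Remarks.* a) The proof gives a rule for computing the degree. Start with the signatures of the vertices, edges and squares. For $\dim F=k\geq3$, the number $\tau(F)$ is the residue of least absolute value of $-\sum_{G\subsetneq F}\tau(G)$ modulo $2^k$. Finally $\deg M=2^{-n}\sum_F\tau(F)$.

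b) An edge has local degree equal to the mean of its two signs, so $e_1=ne_0/2$. For $n=3$ this gives $\deg M=e_2/2-e_0/4$. For $n=4$, summing that formula over the facets gives $e_3=e_2-e_0$. The degree is then the integer nearest to

$$(4e_2-5e_0)/16 .$$

Howe's matrix $M_{4,4}$, with diagonal entries $-1$ and other entries $2$, has $e_0=-6$ and $e_2=-18$. The quotient is $-21/8$, and the degree is $-3$, in agreement with [H, Example 5.2].

The theorem extends to maps that have the orthant structure only locally. Call a finite polyhedral subdivision of $\mathbb R^n$ *orthant-like* if, for each cell of codimension $k$, the fan transverse to that cell is simplicial and combinatorially isomorphic to the fan of orthants in $\mathbb R^k$. Any finite family of affine hyperplanes meeting transversally gives an example.

**Corollary 4.4.** *Fix an orthant-like subdivision. Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, and affine and nonsingular on each cell of dimension $n$. Then $\deg f$ is determined by the signs of the Jacobians and the indices of $f$ along the cells of codimension two.*

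*Proof.* Consider a point in the relative interior $C^\circ$ of a cell $C$ of codimension $k$. Identify the transverse fan with the fan of orthants by a homeomorphism that is linear on each cone. After an affine change of coordinates in the target, $f$ has the local form

$$(u,z)\mapsto(u+g(z),P_M(z)),$$

with $M$ nondegenerate of order $k$. The substitution $u\mapsto u-g(z)$ removes $g$.

Hence the index of $f$ has a constant value $\iota(C)$ on $C^\circ$. The indices along the cells containing $C$ are the local degrees of $M$ times a common sign. That sign is the Jacobian sign on the cell corresponding to the vertex $\emptyset$. By Lemma 4.2 and Theorem 4.3, the given data determine $\iota(C)$.

The map $f$ is proper and finite-to-one, so the indices on each fiber add up to $\deg f$. In terms of indicator functions,

$$\sum_C\iota(C)\,1_{f(C^\circ)}=(\deg f)\,1_{\mathbb R^n}.$$

The Euler characteristic with compact supports is additive, and equals $(-1)^m$ on a relatively open convex polyhedron of dimension $m$. Applying it gives $\deg f=\sum_C(-1)^{\operatorname{codim}C}\iota(C)$. ∎

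## 5. Degree Computations

Transposition preserves the principal minors but can change the degree. By Lemma 4.2, the matrix $\begin{pmatrix}-1&2\\-2&1\end{pmatrix}$ has degree $1$, while its transpose has degree $0$. A condition on the sign pattern rules this out. It is the diamond axiom of Boege, Selover and Zubkov [B-S-Z]: for distinct $i,j\notin S$,

$$\sigma(S\cup\{i\})\ne\sigma(S\cup\{j\})\quad\Longrightarrow\quad\sigma(S)\ne\sigma(S\cup\{i,j\}). \tag{16}$$

**Theorem 5.1.** *If $M$ is nondegenerate and satisfies (16), then $\deg M=\deg M^T$. This applies whenever $M$ has the sign pattern of a symmetric matrix, and whenever $\sigma(V)$ depends only on $|V|$.*

*Proof.* Condition (16) says that $aa'>0$ on every odd square. By (15), this is equivalent to $bc>0$ on every odd square. Since $(M^T)^F=(M^F)^T$, the matrices $M$ and $M^T$ have the same types, and Theorem 4.3 applies.

A symmetric matrix has $b=c$ on every square, so its pattern satisfies (16). If $\sigma(V)$ depends only on $|V|$, the premise of (16) never holds. ∎

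The next theorem contains the degree formulas of [H] for diagonal sign patterns (Theorem 4.5 there) and for block triangular matrices (Proposition 4.8 there). It does not require any entry of $M$ to vanish.

**Theorem 5.2.** *Let $M$ be nondegenerate, and let $[n]$ be the disjoint union of $K$ and $L$. If $\sigma(V)=\sigma(V\cap K)\,\sigma(V\cap L)$ for all $V$, then*

$$\deg M=\deg M_K\cdot\deg M_L .$$

*Proof.* The matrix $M'=M_K\oplus M_L$ has the same sign pattern as $M$. By (D3) and Theorem 4.3, it suffices to compare types.

A square with one direction in $K$ and one in $L$ is even. By symmetry, then, we need only consider odd squares $(S,J)$ with $J\subseteq K$. The local matrix of $M'$ at such a square is $M^{(S\cap K,J)}$. So it is enough to show that adding one element $l\in L$ to the base set $S$ of a square $(S,J)$ preserves its parity and, if it is odd, its type.

Put $N_0=M^{(S,J)}$ and $N_1=M^{(S\cup\{l\},J)}$. The second arises from the first by eliminating one more variable, so $N_1-N_0$ has rank at most one. Each principal minor of $N_t=(1-t)N_0+tN_1$ is therefore affine in $t$. By (4) and the hypothesis, it has the same sign at $t=0$ and $t=1$, and hence on all of $[0,1]$. If $N_0$ satisfies (15), so does every $N_t$, and the off-diagonal entries cannot change sign. ∎

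Kojima and Saigal [K-S] treated matrices with one orthant of exceptional sign. Olech, Parthasarathy and Ravindran [O-P-R] treated almost $N$-matrices, which have two opposite exceptional orthants. Their existence theorem requires $n\ge4$. We can allow any number of exceptional orthants.

**Theorem 5.3.** *Let $M$ be nondegenerate of order $n\ge2$, let $\varepsilon=\pm1$, and put $X=\{V:\sigma(V)=-\varepsilon\}$. Suppose $|V\triangle V'|\ge4$ for all distinct $V,V'\in X$.*

*a) If the pivot $A^V$ has only negative entries for some $V\in X$, then $\deg M=0$ and $M$ is not a $Q$-matrix. There is at most one such $V$.*

*b) Otherwise $\deg M=\varepsilon$, and $M$ is a $Q$-matrix.*

*Proof.* Let $V\in X$. By (7), all principal minors of $A^V=(a_{ij})$ of orders $1$, $2$ and $3$ are negative. We first recall the standard consequence for the signs of its entries.

Scale the rows by positive numbers so that $a_{ii}=-1$. Then $a_{ij}a_{ji}>1$ for $i\neq j$. The minor on $\{i,j,l\}$ is

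$$-1+a_{ij}a_{ji}+a_{il}a_{li}+a_{jl}a_{lj}+a_{ij}a_{jl}a_{li}+a_{ji}a_{lj}a_{il}.$$

The last two terms have the same sign, which must be negative. Putting $\delta^V_i=-\operatorname{sgn}a_{1i}$, we obtain

$$\operatorname{sgn}a_{ij}=-\delta_i^V\delta_j^V\quad\text{for all }i,j. \tag{17}$$

For a face $F=(S,J)$ of dimension $k\ge1$, define

$$t(F)=-\varepsilon\,\big(1+(-1)^k\big)\sum_{V\in X\cap F}\ \prod_{i\in J}\delta_i^V. \tag{18}$$

At vertices put $t(V)=\sigma(V)$. Let $r(F)$ be the number of $V\in X\cap F$ for which $\delta^V$ is constant on $J$. Summing as in Lemma 3.1 gives, for $k\ge1$,

$$\sum_{G\subseteq F}t(G)=\varepsilon2^k-\varepsilon\sum_{V\in X\cap F}\Big(\prod_{i\in J}(1+\delta_i^V)+\prod_{i\in J}(1-\delta_i^V)\Big)=2^k\varepsilon\,\big(1-r(F)\big). \tag{19}$$

We claim that $\tau=t$. This is clear for vertices and for faces of odd dimension. A square that misses $X$ is even, and both sides vanish. A square with directions $i,j$ that meets $X$ does so in a single vertex $V$. By (11), Lemma 4.2 and (17), its signature is

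$$2\sigma(V)\operatorname{sgn}(a_{jj}a_{ij})=-2\varepsilon\,\delta_i^V\delta_j^V,$$

which agrees with (18).

Now let $k\ge4$, and assume the claim in lower dimensions. By (10) and (19), $\tau(F)\equiv t(F)\pmod{2^k}$. The vertices of $F$ can be partitioned into $2^{k-3}$ faces of dimension three, each containing at most one element of $X$. So $|t(F)|\le\frac14\cdot2^k$. With (14) this gives $|\tau(F)-t(F)|<2^k$, and the claim follows.

By (10), (17) and (19), we now have $\deg M=\varepsilon(1-r)$, where $r$ counts the $V\in X$ for which $A^V$ is entrywise negative. If $r=0$, then (D2) gives b). If $r\ge1$, choose such a $V$. The system $u-A^Vv=\bar q$ has no nonnegative solution when $\bar q<0$, so $M$ is not a $Q$-matrix. By (D2), $\deg M=0$, and hence $r=1$. ∎

*Remarks.* a) The distance $4$ cannot be lowered to $3$. Howe's matrix $M_{3,3}$ has $\varepsilon=-1$ and $X=\{\emptyset,[3]\}$, and its degree is $-2$.

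b) The set $X$ can be arbitrarily large. Split $[2m]$ into $m$ pairs, and let $B$ be block diagonal with $2\times2$ blocks of ones. Let $K$ be skew-symmetric, with zero diagonal blocks and every block above the diagonal equal to $\alpha\beta^T$, where $\alpha=(2,1)^T$ and $\beta=(1,2)^T$. The principal minors of $B+K$ are nonnegative, since its symmetric part is positive semidefinite.

A null vector $v$ of $(B+K)_V$, extended by zero, satisfies $v^TBv=0$. So its blocks are $c_l(1,-1)^T$, with $c_l=0$ unless pair $l$ lies in $V$. The $k$th block of $Kv$ is $-\alpha\sum_{l>k}c_l-\beta\sum_{l<k}c_l$. For $v\neq0$, the vector $Kv$ therefore vanishes on $V$ only if $V$ is a single pair. Thus, for small $\eta>0$, the matrix $B+K-\eta I$ is nondegenerate and its negative principal minors are exactly those on the $m$ pairs.

## 6. Remarks on Sharpness

The bound in Theorem 4.1 is attained in every even dimension. The following family extends Howe's $M_{4,4}$. See [Mo] for matrices of large degree, and [Kh] for the sharpness of the index bound among general vector fields.

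**Example 6.1.** Let $n=2m$, let $E$ be the matrix of ones, and put $M=cE-I$ with $c=2/(n-1)$. Take $q=(1,\dots,1)$. If $|V|=j$, then $\det M_V=(-1)^j(1-cj)\neq0$, and every basic variable equals $1/(1-cj)$. Hence

$$\tau(M)=\sum_{j=0}^n(-1)^j\binom nj\operatorname{sgn}(1-cj)=2\sum_{j<m}(-1)^j\binom nj=(-1)^{m-1}\binom nm .$$

By (D1), $\deg M=\tau(M)/2$. For $n\ge4$, conjugating $M$ by $\operatorname{diag}(-1,1,\dots,1)$ preserves all principal minors and makes the first row negative. The new matrix is not a $Q$-matrix, so its degree is $0$. Thus changing the types alone can change the degree by an amount exponential in $n$.

For odd $n$, Theorem 4.1 writes the degree as a sum of local contributions. For even $n$ this cannot be done.

**Proposition 6.2.** *a) Let $n\ge2$ be even. There is no formula $\deg M=\sum_F\phi_F(M)$, valid for all nondegenerate $M$ of order $n$, in which $F$ runs over the proper faces and $\phi_F(M)$ depends only on $M^F$ and the principal minors of $M$.*

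*b) For any $n\ge2$, every linear relation among the numbers $d(F)$ that holds for all nondegenerate matrices of order $n$ is a combination of the relations $\tau(F)=0$ with $\dim F$ odd.*

*Proof.* a) Let $D$ run over the diagonal matrices with entries $\pm1$. Replacing $(M,q)$ by $(DMD,Dq)$ preserves the principal minors and multiplies $s_i(V)$ by $D_{ii}$. So (D1) gives

$$\sum_D\det D\cdot\deg(DMD)=\tau(M).$$

For a proper face $F=(S,J)$, the matrix $(DMD)^F=D_JM^FD_J$ does not depend on $D_{ii}$ when $i\notin J$. Hence $\sum_D\det D\cdot\phi_F(DMD)=0$. The proposed formula would force $\tau(M)=0$, contrary to Example 6.1.

b) By (9) and (10), the local degrees and the signatures are related by an invertible linear map. So it suffices to show that the vectors $(\tau(F))_F$ span all functions supported on faces of even dimension.

Fix $V$ and $\delta\in\{\pm1\}^n$, and put $D=\operatorname{diag}(\delta)$. All nonempty principal minors of $D(I-2E)D$ are negative. Let $M$ be the matrix whose pivot $A^V$ is this matrix. Then Theorem 5.3 applies with $X=\{V\}$ and $\delta^V=\pm\delta$.

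The signature vector of the identity matrix is $1$ on vertices and $0$ elsewhere. Subtract it from $\varepsilon$ times the signature vector of $M$. By (18), the result equals $-2\prod_{i\in J}\delta_i$ on the face through $V$ with direction set $J$, for each $J$ of even size, and is zero elsewhere. These monomials in $\delta$ are linearly independent. So the span contains the indicator of every face of even dimension. ∎

Theorem 4.1 depends on the orthant structure, and has no analogue for arbitrary maps of spheres. By Eliashberg's folding theorem [E], there are smooth maps $S^3\to S^3$ of arbitrarily large degree whose only singularity is a fold along the equator. Each has local degree $0$ on the equator, $1$ on one open hemisphere and $-1$ on the other.

We close with three questions that we have not settled.

1. Can two matrices with the same sign pattern and the same types always be joined by a path of nondegenerate matrices? In the language of [H], are they strongly linearly homotopic? The proof of Theorem 4.3 constructs no homotopy.

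2. Does Theorem 4.3 hold for complementarity problems in oriented matroids? Lemma 3.1 uses only signs, but Lemma 3.2 uses magnitudes.

3. Which other simplicial fans have the property that the degree of a map, linear and nonsingular on each cone, is determined in codimension two?
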